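# THE EXACT SCOPE OF THE PROJECTION RULE FOR PROTO-DERIVATIVES OF PARTIAL SUBGRADIENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy and Rockafellar proved a projection rule for the composite of a convex piecewise linear-quadratic function with a $\mathcal C^2$ mapping under a parametric constraint qualification. The partial subgradient mapping is proto-differentiable, and its proto-derivatives are projections of those of the full subgradient mapping.

This paper determines all the lower semicontinuous convex outer functions for which that rule holds, at a given point of subdifferentiability, with every such inner mapping. The criterion consists of three conditions on the outer function alone. It is met by every convex piecewise smooth function with polyhedral domain, whatever the shape of the pieces, and for these functions the constraint qualification can be weakened to Robinson stability. It is also met by functions that are neither piecewise smooth nor fully amenable. The results are applied to parameterized variational conditions, including those with semidefinite constraints.

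**Keywords.** Variational analysis, proto-derivatives, partial subgradient mappings, amenable functions, piecewise smooth functions, sensitivity analysis.

*Mathematics Subject Classification.* Primary 49J52; Secondary 49J53, 90C31

## 1. Introduction

When a function $f(x_1,x_2)$ is minimized in $x_1\in\mathbb R^{n_1}$ with $x_2\in\mathbb R^{n_2}$ as a parameter, the first-order conditions involve the set $\partial_1f(x)$ of limiting subgradients of $f(\cdot,x_2)$ at $x_1$. Rates of change of solutions therefore depend on derivatives of the multifunction $\partial_1f$. A suitable notion is proto-differentiability [15], the graphical convergence of difference quotients. It is much better understood for the full subgradient mapping $\partial f$ than for $\partial_1f$, so one would like to pass from the first to the second by projection.

We consider $f=g\circ F$, where $g:\mathbb R^m\to\overline{\mathbb R}$ is proper, lsc and convex, and $F$ is smooth with $F(\bar x)=\bar u$. Throughout,
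$$Y=\partial g(\bar u),\qquad N=N_{\operatorname{dom}g}(\bar u).$$
The standard parametric constraint qualification is
$$N\cap\ker\nabla_1F(\bar x)^*=\{0\}.\tag{1.1}$$
Say that $f$ *obeys the projection rule at $\bar x$ for $v_1\in\partial_1f(\bar x)$* if $\partial_1f$ is proto-differentiable at $\bar x$ for $v_1$, the mapping $\partial f$ is proto-differentiable at $\bar x$ for each $v\in\partial f(\bar x)$ with $\operatorname{proj}_1v=v_1$, and
$$(\partial_1f)'_{\bar x,v_1}(\xi)=\bigcup_v\Big\{\operatorname{proj}_1(\partial f)'_{\bar x,v}(\xi)\ \Big|\ \operatorname{proj}_1v=v_1\Big\}\quad\text{for all }\xi.\tag{1.2}$$
Levy and Rockafellar [8, Theorem 1.1] established this rule under (1.1) when $F$ is $\mathcal C^2$ and $g$ is piecewise linear-quadratic. Poliquin and Rockafellar [13] extended it to convex functions that are $\mathcal C^2$ on each of finitely many polyhedral pieces.

Later work has followed two lines. Without parameters, proto-differentiability of $\partial f$ is known under metric subregularity for fully subamenable and parabolically regular models; see Mohammadi, Mordukhovich and Sarabi [10], [11] and Mohammadi and Sarabi [12]. With parameters, attention has centered on indicator functions, with (1.1) relaxed to *Robinson stability* [4]: for some $\kappa$ and all $x$ near $\bar x$,
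$$\operatorname{dist}\big(x_1,\{x_1'\mid F(x_1',x_2)\in\operatorname{dom}g\}\big)\le\kappa\operatorname{dist}\big(F(x),\operatorname{dom}g\big).\tag{1.3}$$
Gfrerer and Mordukhovich [5] estimated the graphical derivative for $\mathcal C^2$-cone reducible sets, with equality under further assumptions such as polyhedrality or nondegeneracy. Benko, Gfrerer and Outrata [2] and Benko [1] treated polyhedral sets in greater generality. The parametric results in these works give sufficient conditions. They leave open which outer functions support the projection rule.

Our main result answers this question. Write $D_y$ for the outer graphical derivative of $\partial g$ at $\bar u$ for $y$. Call $d$ *feasible* for $Y$ at $y$ if $y+\varepsilon d\in Y$ for some $\varepsilon>0$. Say that a mapping is *of class $\mathcal B^2$ at* a point if it is $\mathcal C^1$ with Lipschitz Jacobian nearby, and the Jacobian is directionally differentiable at the point.

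**Theorem 1.1.** *For a proper, lsc, convex function $g$ and a point $\bar u$ with $Y\ne\emptyset$, the following are equivalent.*

(a) *For all $n_1,n_2$ and every $\mathcal C^2$ mapping $F$ with $F(\bar x)=\bar u$ that satisfies (1.1), the function $f=g\circ F$ obeys the projection rule at $\bar x$ for every $v_1\in\partial_1f(\bar x)$.*

(b) *Property (a) holds whenever $n_2=1$ and $F$ is a polynomial mapping of degree at most two.*

(c) *For every $y\in Y$ and every vector $d$ with $\mathbb Rd\cap N=\{0\}$:*

- (P1) *$\partial g$ is proto-differentiable at $\bar u$ for $y$;*
- (P2) *if $d\in D_y(0)$, then $d$ is feasible for $Y$ at $y$;*
- (P3) *if $\varepsilon_k\searrow0$, $y+\varepsilon_kd\in Y$, $\eta_k\in D_{y+\varepsilon_kd}(\omega_k)$ and $(\omega_k,\eta_k)\to(\omega,\eta)$, then $\eta\in D_y(\omega)+\mathbb Rd$.*

*When these hold, (a) remains true for mappings $F$ that are only of class $\mathcal B^2$ at $\bar x$.*

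The criterion admits considerably more than the outer functions of [8] and [13]. Call $g$ *piecewise smooth at $\bar u\in\operatorname{dom}g$* if $\operatorname{dom}g$ coincides near $\bar u$ with a polyhedral set, and there are finitely many functions $g_i$ of class $\mathcal B^2$ at $\bar u$ such that, at each $u\in\operatorname{dom}g$ near $\bar u$, one has $g(u)=g_i(u)$ for some $i$. Nothing is assumed about the shape of the sets where $g=g_i$.

**Theorem 1.2.** *Let $g$ be proper, lsc, convex and piecewise smooth at $\bar u=F(\bar x)$. Let $F$ be of class $\mathcal B^2$ at $\bar x$ and satisfy (1.1) or (1.3). Then $f=g\circ F$ obeys the projection rule at $\bar x$ for every $v_1\in\partial_1f(\bar x)$. If $F$ and the $g_i$ are $\mathcal C^2$, the same holds at every $x\in\operatorname{dom}f$ near $\bar x$.*

Both theorems are proved in Section 4, together with an explicit formula for the proto-derivatives. Section 3 shows that the criterion also admits functions such as $(u_1^2+u_2^4)^{1/2}$, which is neither piecewise smooth nor fully amenable at the origin.

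Theorem 1.1 concerns the validity of the rule for *all* inner mappings. For one particular $F$, it suffices that (P1)–(P3) hold at the multipliers for $v_1$ and along the vectors $d\in\ker\nabla_1F(\bar x)^*$. Section 5 uses this to treat cone-reducible constraints, which as a class lie outside the criterion.

## 2. Proto-Differentiation and Convexity

For a multifunction $\Gamma$ and $\bar z\in\Gamma(\bar w)$, the *outer* and *inner graphical derivatives* $\Gamma'^+_{\bar w,\bar z}$ and $\Gamma'^-_{\bar w,\bar z}$ have as graphs the outer and inner limits of $t^{-1}[\operatorname{gph}\Gamma-(\bar w,\bar z)]$ as $t\searrow0$. When they agree, $\Gamma$ is proto-differentiable and their common value is $\Gamma'_{\bar w,\bar z}$.

For $F$ of class $\mathcal B^2$ at $\bar x$, put
$$W_t(\xi)=t^{-2}\big[F(\bar x+t\xi)-F(\bar x)-t\nabla F(\bar x)\xi\big].$$
The Jacobians $\nabla W_t$ are uniformly Lipschitz and converge pointwise as $t\searrow0$. Hence $W_t\to W$ and $\nabla W_t\to\nabla W$ uniformly on bounded sets, for a $\mathcal C^1$ mapping $W$ with $\nabla W(0)=0$. Any local Lipschitz constant for $\nabla F$ is one for $\nabla W$. We call $W$ the *second-order term* of $F$. If $F$ is $\mathcal C^2$, then $W(\xi)=\frac12\nabla^2F(\bar x)(\xi,\xi)$.

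Let $\mathcal Q$ be the set of lsc convex functions $q\ge0$ on $\mathbb R^m$ with $q(0)=0$. Convergence in $\mathcal Q$ means epi-convergence. We use three standard facts.

- The space $\mathcal Q$ is compact and metrizable [17, 7.6, 7.17, 7.58].
- By Attouch's theorem [17, 12.35], $q_k\to q$ if and only if $\operatorname{gph}\partial q_k\to\operatorname{gph}\partial q$. In that case, $\eta_k\in\partial q_k(\omega_k)$ and $(\omega_k,\eta_k)\to(\omega,\eta)$ imply $q_k(\omega_k)\to q(\omega)$.
- If $q,q'\in\mathcal Q$ and $\operatorname{gph}\partial q\subset\operatorname{gph}\partial q'$, then $q=q'$ [17, 12.17, 12.25].

For $y\in Y$ and $t>0$, define $q_{y,t}\in\mathcal Q$ by
$$q_{y,t}(\omega)=t^{-2}\big[g(\bar u+t\omega)-g(\bar u)-t\langle y,\omega\rangle\big].$$
Then $\partial q_{y,t}(\omega)=t^{-1}[\partial g(\bar u+t\omega)-y]$. As shown by Rockafellar [16], (P1) holds if and only if $q_{y,t}$ converges as $t\searrow0$. The limit $q_y$, half the second epi-derivative, is positively homogeneous of degree two, and $D_y=\partial q_y$. Consequently
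$$\langle\eta,\omega\rangle=2q_y(\omega)\ge0\ \text{ for }\eta\in D_y(\omega),\qquad Y-y\subset D_y(0)=(\operatorname{dom}q_y)^\circ.\tag{2.1}$$
Since $q_{y,t}$ is nonnegative and depends affinely on $y$, we also have
$$q_{y,t}\ge(1-\mu)\,q_{y',t}\quad\text{when }y=(1-\mu)y'+\mu y'',\ \ y',y''\in Y,\ \ 0\le\mu<1.\tag{2.2}$$
This inequality, which passes to epi-limits, will be used in place of the piecewise polyhedrality of $\operatorname{gph}\partial g$ on which [8] relies.

The next fact goes back to Klee [6]. We include a proof.

**Lemma 2.1.** *Let $\Lambda$ be a closed convex set such that, at each of its points, every tangent vector is feasible. Then for each $y\in\Lambda$ the cone $T_\Lambda(y)$ is polyhedral, and $\Lambda$ coincides near $y$ with $y+T_\Lambda(y)$.*

**Proof.** We use downward induction on the dimension of the lineality space $L$ of $T=T_\Lambda(y)$, taking $y=0$. Feasibility shows that $\Lambda$ contains a neighborhood of $0$ in $L$. This settles the case $T=L$.

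For a unit vector $d\in T\cap L^\perp$, choose $\varepsilon>0$ with $2\varepsilon d\in\Lambda$. The cone $T_\Lambda(\varepsilon d)=T+\mathbb Rd$ has a larger lineality space. By induction it is polyhedral and coincides with $\Lambda$ near $\varepsilon d$. Since $\Lambda\subset T\subset T+\mathbb Rd$, all three sets coincide there.

These unit vectors $d$ form a compact set. Hence the pointed cone $T\cap L^\perp$ has finitely many extreme rays, and its points near $0$ belong to $\Lambda$. The conclusion follows from $T=L+(T\cap L^\perp)$ and convexity. □

## 3. Projectable Functions

**Definition 3.1.** *The function $g$ is projectable at $\bar u$ for $y\in Y$ along $d$ if (P1), (P2) and (P3) hold for the pair $(y,d)$.*

Positive scaling of $d$ has no effect on this property, and for $d=0$ it reduces to (P1). Condition (P3) is vacuous unless $d$ is feasible. For feasible $d$ it combines a continuity property of second epi-derivatives with a sum rule.

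**Proposition 3.2.** *Suppose $y,y+d\in Y$ and (P1) holds on the segment between them. Then (P3) holds for $(y,d)$ if and only if*
$$q_{y+\varepsilon d}\to q_y+\delta_{d^\perp}\ \text{ as }\varepsilon\searrow0,\qquad\partial(q_y+\delta_{d^\perp})(\omega)=D_y(\omega)+\mathbb Rd\ \text{ for }\omega\perp d.\tag{3.1}$$

**Proof.** For $0<\varepsilon<1$, (2.1) gives $\operatorname{dom}q_{y+\varepsilon d}\subset d^\perp$. So every cluster point $q$ of these functions as $\varepsilon\searrow0$ has $\operatorname{dom}q\subset d^\perp$. Under (P3), Attouch's theorem yields
$$\partial q(\omega)\subset D_y(\omega)+\mathbb Rd\subset\partial(q_y+\delta_{d^\perp})(\omega)\quad\text{for }\omega\perp d.$$
Hence $q=q_y+\delta_{d^\perp}$, and the inclusions are equalities. Compactness of $\mathcal Q$ gives (3.1). The converse is immediate from Attouch's theorem. □

We now verify projectability for two classes of functions.

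**Proposition 3.3.** *If the proper, lsc, convex function $g$ is piecewise smooth at $\bar u$, then it is projectable at $\bar u$ for every $y\in Y$ along every $d$. It is also Lipschitz relative to its domain near $\bar u$.*

**Proof.** Take $\bar u=0$ and $g(0)=0$. Let $\operatorname{dom}g$ coincide with the polyhedral cone $C$ in a small open ball $U$ around $0$. We may assume $\operatorname{int}C\neq\emptyset$. Indeed, the subgradient sets and graphical derivatives for $g$ are those for its restriction to $\operatorname{span}C$, with $C^\perp$ added.

The function $g$ is continuous relative to $C\cap U$ [14, Theorem 10.2]. The interiors $O_i$ of the sets $\{u\in C\cap U\mid g(u)=g_i(u)\}$ therefore have a union that is dense in $C\cap U$. Let $I(u)=\{i\mid u\in\operatorname{cl}O_i\}$ be the set of essentially active indices, as in [18]. For $i\in I(u)$ we have $g(u)=g_i(u)$ and $\nabla g_i(u)\in\partial g(u)$. In fact,
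$$\partial g(u)=\operatorname{conv}\{\nabla g_i(u)\mid i\in I(u)\}+N_C(u)\quad\text{for }u\in C\cap U.\tag{3.2}$$
To prove "$\subset$", take $z\in\partial g(u)$ and $w\in\operatorname{int}T_C(u)$. Choose points $u+\tau_kw_k$ in a single set $O_i$, with $\tau_k\searrow0$ and $w_k\to w$. Monotonicity gives $\langle z,w\rangle\le\langle\nabla g_i(u),w\rangle$. Thus $\langle z,\cdot\rangle$ is majorized by the support function of the right side of (3.2). The Lipschitz assertion follows from (3.2) on $\operatorname{int}C$ and continuity.

Divide $C\cap U$ into the finitely many classes $S$ on which $(I(u),N_C(u))$ has a constant value $(I_S,N_S)$. After shrinking $U$, each class has $0$ in its closure, so $I_S\subset I(0)$. Let $a_i=\nabla g_i(0)$, let $w_i$ be the second-order term of $g_i$, and put
$$P_S=\operatorname{conv}\{a_i\mid i\in I_S\}+N_S\subset Y.$$
Let $T_S$ be the outer limit of $t^{-1}S$. We claim that $\eta\in D_y(\omega)$ if and only if, for some $S$ and some convex weights $(\lambda_i)_{i\in I_S}$,
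$$\omega\in T_S,\qquad y-\sum\lambda_ia_i\in N_S,\qquad\eta\in\sum\lambda_i\nabla w_i(\omega)+T_{P_S}(y).\tag{3.3}$$

Suppose $y+t_k\eta_k\in\partial g(t_k\omega_k)$ with $t_k\searrow0$ and $(\omega_k,\eta_k)\to(\omega,\eta)$. Along a subsequence, $t_k\omega_k$ lies in one class $S$, and the weights $\lambda^k$ supplied by (3.2) converge to some $\lambda$. Then
$$y+t_k\eta_k=p_k+t_k\sum\lambda_i\nabla w_i(\omega)+o(t_k),\qquad p_k\in\sum\lambda_i^ka_i+N_S\subset P_S,$$
which gives (3.3).

Conversely, assume (3.3), and let $e\in T_{P_S}(y)$ be the last summand there. Then $y+\tau e\in P_S$ for some $\tau>0$. Choose $t_k\searrow0$ and $\omega_k\to\omega$ with $t_k\omega_k\in S$. Convex combinations of the representations of $y$ and $y+\tau e$ give $y+t_ke=\sum\lambda_i^ka_i+n_k$, with $\lambda^k\to\lambda$ and $n_k\in N_S$. Then $\partial g(t_k\omega_k)$ contains $\sum\lambda_i^k\nabla g_i(t_k\omega_k)+n_k=y+t_k\eta+o(t_k)$. This proves the claim.

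Taking $\omega=0$ in (3.3) gives (P2), because tangent vectors to $P_S$ are feasible. For (P3), pass to a subsequence with fixed $S$ and convergent weights. Then $y\in P_S$, and
$$T_{P_S}(y+\varepsilon_kd)\subset T_{P_S}(y)+\mathbb Rd.$$
The right side is polyhedral, hence closed, and $T_S$ and $N_S$ are closed. So (3.3) yields $\eta\in D_y(\omega)+\mathbb Rd$.

It remains to prove (P1). Let $\mathcal C\subset\mathcal Q$ be the set of cluster points of $q_{y,t}$ as $t\searrow0$. It is nonempty and connected, since $t\mapsto q_{y,t}$ is a continuous curve in a compact metric space.

Each $q\in\mathcal C$ has domain $N_Y(y)$. The inclusion $\operatorname{dom}q\subset N_Y(y)$ follows from $t^{-1}(Y-y)=\partial q_{y,t}(0)$. If $\omega\in N_Y(y)$, then $\omega\in C$ because $Y\supset y+C^\circ$. For small $t$ we have $g(t\omega)=g_i(t\omega)$ with $i\in I(0)$, so $g(t\omega)\le t\langle y,\omega\rangle+O(t^2)$. Hence $q(\omega)<\infty$.

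For each $S$ with $y\in P_S$, fix one representation $y=\sum\lambda_i^Sa_i+n^S$ with $n^S\in N_S$. Let $\omega\in\operatorname{ri}N_Y(y)$ and $q=\lim q_{y,t_k}\in\mathcal C$. Choose $\eta\in\partial q(\omega)$, and then $\eta_k\in\partial q_{y,t_k}(\omega_k)$ with $(\omega_k,\eta_k)\to(\omega,\eta)$. As above, along a subsequence $t_k\omega_k\in S$ and $y\in P_S$. Since $C$ is a cone, $n^S\perp\omega_k$. Also $g(t_k\omega_k)=\sum\lambda_i^Sg_i(t_k\omega_k)$. Therefore
$$q(\omega)=\lim q_{y,t_k}(\omega_k)=\sum\lambda_i^Sw_i(\omega).$$
Thus $q\mapsto q(\omega)$ takes finitely many values on $\mathcal C$. It is continuous on $\mathcal C$ by [17, 7.17], applied within $\operatorname{span}N_Y(y)$, so it is constant. An lsc convex function is determined by its values on the relative interior of its domain. Hence $\mathcal C$ is a singleton. □

**Proposition 3.4.** *Let $P\subset\mathbb R^m$ be a nonempty polytope. Let $\varphi(y,u)$ be continuous on $P\times\mathbb R^m$, concave in $y$, and convex and positively homogeneous of degree two in $u$. Then*
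$$g(u)=\max_{y\in P}\big\{\langle y,u\rangle+\varphi(y,u)\big\}$$
*has $\partial g(0)=P$ and is projectable at $0$ for every $y\in P$ along every $d$.*

**Proof.** The function $g$ differs from the support function of $P$ by $O(|u|^2)$, so $\partial g(0)=P$. We have
$$q_{y,t}(\omega)=\max_{y'\in P}\big\{t^{-1}\langle y'-y,\omega\rangle+\varphi(y',\omega)\big\}.$$
The lower epi-limit is thus at least $\varphi(y,\cdot)+\delta_{N_P(y)}$. For $\omega\in N_P(y)$ and any $w$,
$$\limsup_{t\searrow0}q_{y,t}(\omega+tw)\le\max_{y'\in P}\big\{\langle y'-y,w\rangle+\varphi(y',\omega)\big\}.$$
The infimum of the right side over $w$ is $\varphi(y,\omega)$, by biconjugation in $y$. This proves (P1), with $q_y=\varphi(y,\cdot)+\delta_{N_P(y)}$.

Then $D_y(0)=T_P(y)$, which gives (P2). For feasible $d$ and small $\varepsilon>0$ we have $N_P(y+\varepsilon d)=N_P(y)\cap d^\perp$. Continuity of $\varphi$ and the polyhedral sum rule now give (3.1). □

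For instance, $P=[-1,1]\times\{0\}$ and $\varphi(y,u)=(1-y_1^2)^{1/2}u_2^2$ produce $g(u)=(u_1^2+u_2^4)^{1/2}$. Here $q_y(0,1)=(1-y_1^2)^{1/2}$. For a fully amenable function this quantity would be piecewise affine in $y$, by [17, 13.14]. Nor is $g$ piecewise smooth at $0$, since its Hessian is unbounded near $0$.

Condition (P3) does not follow from the other two.

**Example 3.5.** Let $g=h^*$, where
$$h(y)=y_2^2+|y_2|^{5/2}/y_1\quad\text{for }0<y_1\le1,$$
$h(0)=0$, and $h=\infty$ elsewhere. Then $g$ is finite, and $Y=\partial g(0)=[0,1]\times\{0\}$. The conjugate of $q_{y,t}$ is $\eta\mapsto t^{-2}h(y+t\eta)$. It epi-converges to $\eta_2^2+\delta_{T_{[0,1]}(y_1)}(\eta_1)$ if $y_1>0$, and to the indicator of $\mathbb R_+\times\{0\}$ if $y=0$.

Conjugacy preserves epi-convergence [17, 11.34]. So (P1) holds everywhere on $Y$, and $D_y(0)=\operatorname{argmin}q_y^*=T_Y(y)$ gives (P2). But for $y=0$ and $d=(1,0)$, the function $q_0$ vanishes on $d^\perp$, whereas $q_{\varepsilon d}(0,\omega_2)=\omega_2^2/4$. Thus (3.1) fails.

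The constraint qualifications enter our arguments only through the following property.

**(Q)** *For each $c>0$ there are $r>0$ and a neighborhood $X$ of $\bar x$ such that, for $x\in X$, every $v_1\in\partial_1f(x)$ with $|v_1|\le c$ has the form $\nabla_1F(x)^*y$, and every $v\in\partial f(x)$ with $|v|\le c$ has the form $\nabla F(x)^*y$, in each case with $y\in\partial g(F(x))$ and $|y|\le r$.*

Conversely, vectors of these forms with $y\in\partial g(F(x))$ are always subgradients. The next statement is of a known kind; compare [4, Lemma 2.1] and [11].

**Proposition 3.6.** *Let $F$ be $\mathcal C^1$ near $\bar x$, with $\bar u\in\operatorname{dom}g$. Then (Q) holds under (1.1). It also holds under (1.3) if $g$ is Lipschitz relative to its domain near $\bar u$.*

**Proof.** If $u_k\to\bar u$, $y_k\in\partial g(u_k)\cup N_{\operatorname{dom}g}(u_k)$ and $|y_k|\to\infty$, then the cluster points of $y_k/|y_k|$ lie in $N$. Thus (1.1) persists at nearby points of $\operatorname{dom}f$, and the chain rule [17, 10.6] applies there to $f$ and to $f(\cdot,x_2)$. The same observation bounds the multipliers.

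In the second case, let $\hat g$ be a convex Lipschitz function agreeing with $g$ on $\operatorname{dom}g$ near $\bar u$. Let $v_1$ be a regular subgradient of $f(\cdot,x_2)$ at $x_1$, with $|v_1|\le c+1$. There is a $\mathcal C^1$ function $\psi$ with $\nabla\psi(x_1)=v_1$ such that $f(\cdot,x_2)-\psi$ has a local minimum at $x_1$ [17, 8.5].

Put $\tilde g=\hat g+\beta\operatorname{dist}(\cdot,\operatorname{dom}g)$. By exact penalization and (1.3), $x_1$ locally minimizes $\tilde g(F(\cdot,x_2))-\psi$, for a constant $\beta$ that depends on $c$ but not on $x$ near $\bar x$. Hence $v_1=\nabla_1F(x)^*y$ with $y\in\partial\tilde g(F(x))\subset\partial g(F(x))$, and $|y|$ is at most the Lipschitz constant of $\tilde g$. Limiting subgradients follow by taking limits. The same argument applies to $\partial f$, since (1.3) also bounds $\operatorname{dist}(x,\operatorname{dom}f)$. □

## 4. The Projection Rule

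The difficulty, as in [8], is that multipliers $y_k$ may approach their limit much more slowly than the points $x_k$ do. Levy and Rockafellar replace the multipliers by using polyhedrality, a device abstracted in Benko's inner calmness* [1]. Here we keep the $y_k$ and move the base point at which the difference quotients of $g$ are formed.

In the next two lemmas, $K$ is a subspace, $\bar y\in Y$, and $\Lambda=Y\cap(\bar y+K)$. We consider sequences satisfying
$$t_k\searrow0,\quad\omega_k\to\omega,\quad y_k\in\partial g(\bar u+t_k\omega_k),\quad y_k\to\bar y,\quad\operatorname{dist}(y_k,\bar y+K)=O(t_k).\tag{4.1}$$

**Lemma 4.1.** *Suppose (P1) and (P2) hold for all $y\in\Lambda$ and $d\in K$. Then $\Lambda$ has the properties in Lemma 2.1, and (4.1) implies $\operatorname{dist}(y_k,\Lambda)=O(t_k)$.*

**Proof.** By (2.1), $T_\Lambda(y)\subset K\cap D_y(0)$, so (P2) makes Lemma 2.1 applicable. Let $T=T_\Lambda(\bar y)$, and let $\Lambda$ coincide with $\bar y+T$ in the closed ball of radius $\delta$ around $\bar y$.

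Let $z_k$ be the projection of $y_k$ on $\Lambda$, and let $s_k=|y_k-z_k|\to0$. Suppose $s_k/t_k\to\infty$ along a subsequence. We may assume that $d_k=(y_k-z_k)/s_k$ converges to a unit vector $d$, which lies in $K$ by (4.1). We may also assume $z_k-\bar y\in\operatorname{ri}E$ for a fixed face $E$ of $T$.

Choose $e\in\operatorname{ri}E$ with $|e|<\delta/2$, and put $\hat y=\bar y+e$. Then $d_k\in N_\Lambda(z_k)=N_\Lambda(\hat y)$ for large $k$, so $d\in N_\Lambda(\hat y)$.

Also, $2\hat y-z_k\in\Lambda$ for large $k$, and $d_k\in\partial q_{z_k,s_k}(t_k\omega_k/s_k)$. By (2.2),
$$q_{\hat y,s_k}(\omega')\ge\tfrac12q_{z_k,s_k}(\omega')\ge\tfrac12\langle d_k,\omega'-t_k\omega_k/s_k\rangle\quad\text{for all }\omega'.$$
In the limit, $q_{\hat y}\ge\frac12\langle d,\cdot\rangle$, so $d\in D_{\hat y}(0)$. By (P2), $d$ is feasible for $\Lambda$ at $\hat y$. A unit vector cannot be both feasible and normal there. □

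**Lemma 4.2.** *Suppose $g$ is projectable at $\bar u$ for all $y\in\Lambda$ along all $d\in K$, and let (4.1) hold. Then:*

(a) *there is $\eta\in D_{\bar y}(\omega)$ such that $\operatorname{dist}\big(t_k^{-1}(y_k-\bar y)-\eta,\,K\big)\to0$ along a subsequence;*

(b) *$q_y(\omega)+\alpha\le q_{\bar y}(\omega)$ whenever $y\in\Lambda$ and $t_k^{-1}\langle y-\bar y,\omega_k\rangle\to\alpha\in\mathbb R$.*

**Proof.** Take $T$ and $\delta$ as before. Let $E$ be a face of $T$ of least dimension such that $\liminf t_k^{-1}\operatorname{dist}(y_k,\bar y+E)<\infty$. Such a face exists by Lemma 4.1. Let $z_k$ be the projection of $y_k$ on $\bar y+E$. Then $z_k\to\bar y$, and $z_k\in\Lambda$ for large $k$. Pass to a subsequence for which
$$\eta_k:=t_k^{-1}(y_k-z_k)\to\tilde\eta,\qquad q_{z_k,t_k}\to\tilde q\in\mathcal Q.$$
Since $\eta_k\in\partial q_{z_k,t_k}(\omega_k)$, we obtain
$$\tilde\eta\in\partial\tilde q(\omega),\qquad q_{z_k,t_k}(\omega_k)\to\tilde q(\omega).\tag{4.2}$$

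Fix $e\in\operatorname{ri}E$ with $|e|<\delta$. We will show that $\tilde q=q_{\bar y}+\delta_{e^\perp}$.

By minimality of $E$, the distance from $z_k-\bar y$ to each proper face of $E$, divided by $t_k$, tends to infinity. Hence $z_k\pm t_ke\in\Lambda$ for large $k$. It follows that $\pm e\in\partial\tilde q(0)$, so $\operatorname{dom}\tilde q\subset e^\perp$. Next, write
$$z_k=(1-\mu_k)\bar y+\mu_kb_k,\qquad b_k\in\Lambda,\quad\mu_k=|z_k-\bar y|/\delta\to0.\tag{4.3}$$
Then (2.2) gives $\tilde q\ge q_{\bar y}$, and therefore $\tilde q\ge q_{\bar y}+\delta_{e^\perp}$.

For the reverse inequality, fix $\varepsilon\in(0,1)$ and write
$$\bar y+\varepsilon e=(1-\varepsilon)z_k+\varepsilon\Big[\bar y+e-\tfrac{1-\varepsilon}{\varepsilon}(z_k-\bar y)\Big].$$
The bracket belongs to $\Lambda$ for large $k$, because $e\in\operatorname{ri}E$. So (2.2) gives $q_{\bar y+\varepsilon e}\ge(1-\varepsilon)\tilde q$. Letting $\varepsilon\searrow0$ and using Proposition 3.2, we get $q_{\bar y}+\delta_{e^\perp}\ge\tilde q$.

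Now (4.2) and (3.1) show that $\omega\perp e$ and $\tilde\eta\in D_{\bar y}(\omega)+\mathbb Re$. Since $e$ and $z_k-\bar y$ lie in $K$, this proves (a).

For (b), use (4.3) to form
$$y_k'=(1-\mu_k)y+\mu_kb_k=z_k+(1-\mu_k)(y-\bar y).$$
By (2.2),
$$(1-\mu_k)q_{y,t_k}(\omega_k)\le q_{y_k',t_k}(\omega_k)=q_{z_k,t_k}(\omega_k)-(1-\mu_k)t_k^{-1}\langle y-\bar y,\omega_k\rangle.$$
The right side tends to $q_{\bar y}(\omega)-\alpha$, and the lower limit of the left side is at least $q_y(\omega)$. □

We can now treat an individual inner mapping. The case $n_2=0$ is allowed.

**Theorem 4.3.** *Let $F$ be of class $\mathcal B^2$ at $\bar x$, with second-order term $W$, and let (Q) hold. Put $J=\nabla F(\bar x)$ and $A=\nabla_1F(\bar x)$. For $v_1\in\partial_1f(\bar x)$, let $\Lambda=\{y\in Y\mid A^*y=v_1\}$. Suppose $g$ is projectable at $\bar u$ for all $y\in\Lambda$ along all $d\in\ker A^*$. Then $f$ obeys the projection rule at $\bar x$ for $v_1$, and*
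$$(\partial_1f)'_{\bar x,v_1}(\xi)=\bigcup_{y\in\Lambda(\xi)}\big[\nabla_1W(\xi)^*y+A^*D_y(J\xi)\big].\tag{4.4}$$
*Here $\Lambda(\xi)$ consists of the $y\in\Lambda$ that maximize*
$$\Phi(y',\xi)=q_{y'}(J\xi)+\langle y',W(\xi)\rangle$$
*over all $y'\in Y$ with $J^*y'=J^*y$.*

**Proof.** *Outer derivatives.* Let $v_1+t_k\theta_{1k}\in\partial_1f(\bar x+t_k\xi_k)$, with $t_k\searrow0$ and $(\xi_k,\theta_{1k})\to(\xi,\theta_1)$. By (Q), along a subsequence,
$$v_1+t_k\theta_{1k}=\big[A+t_k\nabla_1W_{t_k}(\xi_k)\big]^*y_k,\qquad y_k\in\partial g(\bar u+t_k\omega_k),\qquad y_k\to\bar y\in\Lambda,$$
where $\omega_k=J\xi_k+t_kW_{t_k}(\xi_k)$. Thus
$$t_k^{-1}A^*(y_k-\bar y)\to\theta_1-\nabla_1W(\xi)^*\bar y,$$
and (4.1) holds with $K=\ker A^*$. Lemma 4.2(a) gives $\theta_1\in\nabla_1W(\xi)^*\bar y+A^*D_{\bar y}(J\xi)$.

If $y'\in Y$ and $J^*y'=J^*\bar y$, then $t_k^{-1}\langle y'-\bar y,\omega_k\rangle\to\langle y'-\bar y,W(\xi)\rangle$. So Lemma 4.2(b) gives $\bar y\in\Lambda(\xi)$. The outer derivative of $\partial_1f$ is therefore contained in the right side of (4.4).

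Now let $v\in\partial f(\bar x)$ with $\operatorname{proj}_1v=v_1$. The same argument applies to $\partial f$, because $\ker J^*\subset\ker A^*$. Every $\theta\in(\partial f)'^+_{\bar x,v}(\xi)$ thus satisfies
$$\theta\in\nabla W(\xi)^*y+J^*D_y(J\xi)\quad\text{for some }y\in\Lambda(\xi)\text{ with }J^*y=v.\tag{4.5}$$
Moreover, $y$ can be taken with $|y|\le r$, where $r$ comes from (Q) with $c=|v|+1$.

*Inner derivatives.* Conversely, let $\xi,\theta,y,v$ satisfy (4.5). We show that $\theta\in(\partial f)'^-_{\bar x,v}(\xi)$ by means of an auxiliary minimization, in the spirit of [5]. Enlarge $r$ so that $|y|\le r$. Let $\ell$ be a Lipschitz constant for $\nabla F$ on a closed ball of radius $\gamma$ around $\bar x$, and choose $\rho>\ell r$. For $|\xi'|\le\gamma/t$, the subgradient inequality for $y$ gives
$$f_t(\xi'):=t^{-2}\big[f(\bar x+t\xi')-f(\bar x)-t\langle v,\xi'\rangle\big]\ge\langle y,W_t(\xi')\rangle\ge-\tfrac12\ell r|\xi'|^2.$$
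Let $\xi_t$ minimize
$$f_t(\xi')-\langle\theta,\xi'\rangle+\tfrac12\rho|\xi'-\xi|^2\quad\text{over }|\xi'|\le\gamma/t.$$
Comparison with $\xi'=0$ shows that $\xi_t$ stays bounded. For small $t$ it is therefore an interior minimizer, and
$$v+t\theta_t\in\partial f(\bar x+t\xi_t),\qquad\theta_t:=\theta-\rho(\xi_t-\xi).$$

Let $\xi^\circ$ be a cluster point of $\xi_t$ as $t\searrow0$, and put $\theta^\circ=\theta-\rho(\xi^\circ-\xi)$. Then $\theta^\circ\in(\partial f)'^+_{\bar x,v}(\xi^\circ)$. So (4.5) holds for $(\xi^\circ,\theta^\circ)$ with some $y^\circ$ satisfying $|y^\circ|\le r$. Maximality of $y^\circ$, convexity of $q_y$, and the Lipschitz property of $\nabla W$ give
$$\Phi(y^\circ,\xi^\circ)\ge\Phi(y,\xi^\circ)\ge\Phi(y,\xi)+\langle\theta,\xi^\circ-\xi\rangle-\tfrac12\ell r|\xi^\circ-\xi|^2.$$
The same holds with the two triples interchanged, and both $\Phi(y,\xi)$ and $\Phi(y^\circ,\xi^\circ)$ are finite. Adding the two inequalities yields $0\ge(\rho-\ell r)|\xi^\circ-\xi|^2$. Hence $\xi_t\to\xi$ and $\theta_t\to\theta$.

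It follows that $\partial f$ is proto-differentiable at $\bar x$ for $v$, with derivative described by (4.5), and that the right sides of (1.2) and (4.4) agree. Finally, (Q) implies
$$v_1+t\operatorname{proj}_1\theta_t\in\partial_1f(\bar x+t\xi_t)$$
for small $t$. That common right side is therefore contained in the inner derivative of $\partial_1f$, and we have already shown that it contains the outer derivative. □

For necessity, one family of test mappings is enough. Given a unit vector $d$, let $\Pi$ be the orthogonal projection on $d^\perp$, and define
$$F_\lambda(x_1,x_2)=\bar u+\Pi x_1+\big(x_2+\tfrac12\lambda|x_1|^2\big)d,\qquad x_1\in\mathbb R^m,\ x_2\in\mathbb R,\ \lambda\ge0.$$
Since $\ker\nabla_1F_\lambda(0)^*=\mathbb Rd$, condition (1.1) at $\bar x=0$ reads $\mathbb Rd\cap N=\{0\}$.

**Proposition 4.4.** *Let $y\in Y$, $|d|=1$ and $\mathbb Rd\cap N=\{0\}$. Suppose (P1) holds on $Y\cap(y+\mathbb Rd)$, and $g\circ F_\lambda$ obeys the projection rule at $0$ for $\Pi y$ for every $\lambda\ge0$. Then (P2) holds for $(y,d)$, and the conclusion of (P3) holds for every limit $(\omega,\eta)$ with $\omega\ne0$. For a limit with $\omega=0$, one has $\eta\in D_{y+sd}(0)+\mathbb Rd$ for some $s\ge0$ with $y+sd\in Y$.*

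**Proof.** Recession directions of $Y$ belong to $N$. Hence
$$Y\cap(y+\mathbb Rd)=\{y+sd\mid-b\le s\le a\}$$
for some finite $a,b\ge0$. The Jacobian $\nabla F_\lambda(0)$ is onto. So Theorem 4.3, with no variable regarded as a parameter, computes the proto-derivatives of $\partial(g\circ F_\lambda)$ from (P1) alone. The projection rule then says that the proto-derivative of $\partial_1(g\circ F_\lambda)$ at $0$ for $\Pi y$ is
$$R_\lambda(\xi)=\bigcup_{-b\le s\le a}\Big[\lambda\langle y+sd,d\rangle\,\xi_1+\Pi D_{y+sd}(\Pi\xi_1+\xi_2d)\Big].\tag{4.6}$$
In particular, $R_\lambda$ has closed graph.

Suppose (P2) fails, so that $d\in D_y(0)$ and $a=0$. For $\sigma>0$, let $u_\sigma$ minimize $g(\bar u+u)-\langle y+\sigma d,u\rangle+\frac12|u|^2$. Then
$$y+\sigma d-u_\sigma\in\partial g(\bar u+u_\sigma).$$
We have $u_\sigma\ne0$ because $y+\sigma d\notin Y$. Monotonicity gives $|u_\sigma|^2\le\sigma\langle d,u_\sigma\rangle$. Thus $u_\sigma\to0$ as $\sigma\searrow0$, and $u_\sigma/|u_\sigma|$ has a cluster point $\omega$ with $|\omega|=1$ and $\langle d,\omega\rangle\ge0$.

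The vector $\Pi y-\Pi u_\sigma$ is a partial subgradient of $g\circ F_0$ at $(\Pi u_\sigma,\langle d,u_\sigma\rangle)$. Therefore $-\Pi\omega\in R_0(\Pi\omega,\langle d,\omega\rangle)$. This means that $\Pi\eta=-\Pi\omega$ for some $s\le0$ and $\eta\in D_{y+sd}(\omega)$.

Now $d\in D_{y+sd}(0)$, by assumption if $s=0$ and by feasibility if $s<0$. So (2.1) gives $\langle d,\omega\rangle\le0$. Hence $\omega\perp d$, and $\langle\eta,\omega\rangle=-1$. This contradicts (2.1).

Next let $\varepsilon_k,\omega_k,\eta_k$ be as in (P3). We may assume $0<\varepsilon_k<a$, and then $\omega_k\perp d$ by (2.1). If $b>0$, (2.2) gives
$$(1-\varepsilon_k/a)\,q_y\le q_{y+\varepsilon_kd}\le(1+\varepsilon_k/b)\,q_y.$$
Then $q_{y+\varepsilon_kd}\to q_y$, and $\eta\in D_y(\omega)$.

Suppose $b=0$. We have $\lambda\langle y+\varepsilon_kd,d\rangle\omega_k+\Pi\eta_k\in R_\lambda(\omega_k,0)$. By closedness of the graph, there are $s\in[0,a]$ and $\eta'\in D_{y+sd}(\omega)$ with
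$$\Pi\eta=\lambda s\,\omega+\Pi\eta'.\tag{4.7}$$
For $\omega=0$ this is the assertion to be proved.

For $\omega\ne0$, choose $\lambda\ge0$ with $\lambda|\omega|^2>\langle\eta,\omega\rangle/a$, and suppose $s>0$. If $s<a$, then (2.2) and (2.1) give, for $\varepsilon_k<s$,
$$q_{y+sd}(\omega)\ge(1-s/a)\,q_{y+\varepsilon_kd}(\omega)\ge(1-s/a)\big[\tfrac12\langle\eta_k,\omega_k\rangle+\langle\eta_k,\omega-\omega_k\rangle\big].$$
Hence $2q_{y+sd}(\omega)\ge(1-s/a)\langle\eta,\omega\rangle$, an inequality that is trivial when $s=a$. Taking the inner product of (4.7) with $\omega$, we obtain
$$\langle\eta,\omega\rangle\ge\lambda s|\omega|^2+(1-s/a)\langle\eta,\omega\rangle.$$
This contradicts the choice of $\lambda$. So $s=0$, and (4.7) gives $\eta\in D_y(\omega)+\mathbb Rd$. □

**Proof of Theorem 1.1.** Under (1.1), every $d\in\ker\nabla_1F(\bar x)^*$ satisfies $\mathbb Rd\cap N=\{0\}$. Thus (c) implies (a), even for $F$ of class $\mathcal B^2$, by Proposition 3.6 and Theorem 4.3. Clearly (a) implies (b).

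Assume (b). The mapping $F(x_1,x_2)=\bar u+x_1$ gives (P1) on $Y$. Proposition 4.4 then gives (P2) for all the pairs in (c). It also gives (P3), except when $\omega=0$ and $\eta\in\eta'+\mathbb Rd$ with $\eta'\in D_z(0)$, $z=y+sd\in Y$ and $s>0$.

In that case the convex cone $D_z(0)$ contains $-d$, hence $\eta'-\mu d$ for all $\mu\ge0$. For large $\mu$ the line spanned by this vector meets $N$ only at $0$, because $N$ is a closed cone containing neither $d$ nor $-d$. By (P2) at $z$, we have $z+\varepsilon(\eta'-\mu d)\in Y$ for some $\varepsilon>0$. Then (2.1) gives $sd+\varepsilon(\eta'-\mu d)\in D_y(0)$, so $\eta\in D_y(0)+\mathbb Rd$. □

**Proof of Theorem 1.2.** Combine Propositions 3.3 and 3.6 with Theorem 4.3. With $\mathcal C^2$ data, all the hypotheses persist at nearby points of $\operatorname{dom}f$. □

The criterion also restricts the first-order structure of $g$.

**Corollary 4.5.** *Suppose the conditions of Theorem 1.1 hold. If $g$ is finite near $\bar u$, then $Y$ is a polytope, and for some $\kappa$ every $y\in\partial g(u)$ with $u$ near $\bar u$ satisfies $\operatorname{dist}(y,Y)\le\kappa|u-\bar u|$. If $g$ is an indicator function, then $N$ is polyhedral.*

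**Proof.** In the first case $N=\{0\}$, and $\partial g$ is locally bounded at $\bar u$. Apply Lemma 4.1 with $K=\mathbb R^m$. The compact set $Y$ is locally polyhedral, hence a polytope. A sequence violating the estimate would contradict that lemma with $t_k=|u_k-\bar u|$.

In the second case $Y=N$, and the feasible directions at $y$ form the cone $N+\mathbb Ry$. Suppose $d\in T_N(y)$ is not feasible. Then every $d+\mu y$, $\mu\in\mathbb R$, is tangent and not feasible, and in particular is not in $N$. By (P2), $-(d+\mu y)\in N$ for all $\mu$. Hence $-y\in N$, so $N+\mathbb Ry=N$ is closed and contains $d$, a contradiction. Lemma 2.1 at the origin now shows that $N$ is polyhedral. □

Thus the rule fails, for some inner mapping, even when $g$ is the Euclidean norm on $\mathbb R^2$. Outside the criterion, proto-differentiability itself can be lost.

**Example 4.6.** Let $b(s)=s^3(\cos\log s,\sin\log s)$, with $b(0)=0$. For $x_1\in\mathbb R^2$ and $x_2=(p,r)$, set
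$$f(x_1,p,r)=\max_{0\le s\le1}\big\{\langle b(s),x_1\rangle+2sp-s^2r\big\}.$$
This function is finite and sublinear. Its quotients $q_{y,t}$ at $0$ are monotone in $t$, so $\partial f$ is proto-differentiable at $0$ for every subgradient.

Near $\xi=(0,0,1)$ the maximand is strictly concave in $s$. Hence $\partial_1f(t\xi')$ is a singleton $\{b(s)\}$ for $\xi'$ near $\xi$ and $t>0$, and $\partial_1f(0,ts,t)=\{b(s)\}$ for small $s\ge0$. Taking $s=e^{-2\pi k}$ and $t=s^3$ shows that $(1,0)\in(\partial_1f)'^+_{0,0}(\xi)$.

But $b(s_k)/t_k\to(1,0)$ forces $\frac13\log t_k\to0$ modulo $2\pi$. This fails for $t_k=e^{-3\pi(2k+1)}$. So $\partial_1f$ is not proto-differentiable at $0$ for $0$.

## 5. Application to Variational Conditions with Conic Constraints

Let $g=\delta_Z$ for a closed convex set $Z$. Then $Y=N$, and $\partial_1f(x)$ is the normal cone at $x_1$ to the variable set $\{x_1'\mid F(x_1',x_2)\in Z\}$.

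Assume that $Z$ is *$\mathcal C^2$-cone reducible* at $\bar u$ [3]. This means that near $\bar u$ it has the form $h^{-1}(Q)$, where $Q$ is a closed convex cone, $h$ is $\mathcal C^2$, $h(\bar u)=0$, and $\nabla h(\bar u)$ is onto. Second-order cones and semidefinite cones have this property at every point [3], [9].

Each $y\in N$ equals $\nabla h(\bar u)^*\mu$ for a unique $\mu\in Q^\circ$. The second-order difference quotients of $\delta_Q$ at $0$ for $\mu$ increase to $\delta_{Q\cap\mu^\perp}$. Theorem 4.3, applied to $\delta_Q\circ h$ without parameters, therefore gives (P1) and the known formula (see [9])
$$D_y(\omega)=H_y\omega+\big(T_N(y)\cap\omega^\perp\big)\quad\text{for }\omega\in T_N(y)^\circ.\tag{5.1}$$
Here $H_y=\nabla^2\langle\mu,h\rangle(\bar u)$ depends linearly on $y$, and $D_y(\omega)=\emptyset$ for other $\omega$.

By Corollary 4.5, the rule cannot hold for all inner mappings unless $N$ is polyhedral. It can still hold when the kernel of $\nabla_1F(\bar x)^*$ is restricted.

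**Theorem 5.1.** *Let $Z$ be $\mathcal C^2$-cone reducible at $\bar u$. Let $K$ be a subspace with $K\cap N=\{0\}$, let $\bar y\in N$, and put $\Lambda=N\cap(\bar y+K)$. The following are equivalent.*

(a) *For every $\mathcal C^2$ mapping $F$ with $F(\bar x)=\bar u$ and $\ker\nabla_1F(\bar x)^*\subset K$, the function $\delta_Z\circ F$ obeys the projection rule at $\bar x$ for every $v_1\in\nabla_1F(\bar x)^*\Lambda$.*

(b) *For every $y\in\Lambda$, each $d\in K\cap T_N(y)$ is feasible for $N$ at $y$, and $T_N(y)+\mathbb Rd$ is closed.*

**Proof.** Since $D_y(0)=T_N(y)$, the feasibility requirement in (b) is (P2).

For feasible $d$ and small $\varepsilon>0$, the cone $T_N(y+\varepsilon d)$ equals $T':=\operatorname{cl}(T_N(y)+\mathbb Rd)$. By (5.1), the limits in (P3) are exactly the pairs $(\omega,H_y\omega+\zeta)$ with $\omega\in(T')^\circ$ and $\zeta\in T'\cap\omega^\perp$.

If $T_N(y)+\mathbb Rd$ is closed, these pairs satisfy the conclusion of (P3), because $\omega\perp d$. If it is not closed, choose $\zeta\in T'\setminus(T_N(y)+\mathbb Rd)$. This is a boundary point of $T'$, so it is orthogonal to some nonzero $\omega\in(T')^\circ$. Then (P3) fails at a limit with $\omega\neq0$.

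Thus (b) implies (a) by Proposition 3.6 and Theorem 4.3, and (a) implies (b) by Proposition 4.4. □

**Corollary 5.2.** *If $Z$ is the cone of positive semidefinite matrices, the conditions of Theorem 5.1 hold in exactly the following two cases:*

(i) *$K\cap T_N(\bar y)=\{0\}$;*

(ii) *$K\cap\operatorname{span}N$ is a line, and $\Lambda$ meets $\operatorname{ri}N$.*

**Proof.** Within its span, identify $N$ with a positive semidefinite cone. For $y\in N$, write $d_0$ for the compression of a matrix $d$ to $\ker y$. Then $T_N(y)=\{d\mid d_0\succeq0\}$. The set $\Lambda$ is compact, because $K\cap N=\{0\}$.

In case (i), $\Lambda=\{\bar y\}$ and (b) is trivial. In case (ii), $\Lambda$ is a segment whose inner points are positive definite, so (b) is trivial at those points. At an endpoint, the inward direction $d$ has $d_0\succ0$. Hence $-d\notin T_N(y)$ and $T_N(y)+\mathbb Rd=\operatorname{span}N$. So (b) holds.

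Conversely, (b) and Lemma 2.1 make $\Lambda$ a polytope. If it is a singleton, feasibility gives (i). Otherwise take an edge $[y,y+d]$, so that $d_0\succeq0$. If $d_0=0$, then $\ker y\subset\ker(y+d)$ and $y-\varepsilon d\in\Lambda$ for small $\varepsilon>0$. This is impossible at a vertex.

Suppose $d_0$ is nonzero and singular. Take unit vectors $a\in\ker d_0$ and $b\in\operatorname{range}d_0$. For every $\varepsilon>0$, the matrix $ab^\top+ba^\top+\varepsilon aa^\top$ becomes positive semidefinite after a large multiple of $d_0$ is added. For $\varepsilon=0$ it never does. Thus $T_N(y)+\mathbb Rd$ is not closed, contrary to (b).

Hence $d_0\succ0$, and $y+d/2$ is positive definite. So $\Lambda$ contains a neighborhood of this point in $y+(K\cap\operatorname{span}N)$. Because the edge is a face of $\Lambda$, it follows that $K\cap\operatorname{span}N=\mathbb Rd$. This is (ii). □

For $K=\ker\nabla_1F(\bar x)^*$, case (i) is the strict Robinson constraint qualification, used for the parameter-free problem by Liu, Sun and Pan [9]. Case (ii) allows a whole segment of multipliers.

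Finally, we return to a general convex $g$ and record the consequence for solution mappings, in the format of [7] and [8].

**Theorem 5.3.** *Let $G:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R^{n_1}$ be $\mathcal C^1$, and let*
$$\Gamma(w,x_2)=\{x_1\mid G(x_1,x_2)+\partial_1f(x_1,x_2)\ni w\}.$$
*Suppose $\bar x_1\in\Gamma(\bar w,\bar x_2)$ and the hypotheses of Theorem 4.3 hold for $v_1=\bar w-G(\bar x)$. Then $\Gamma$ is proto-differentiable at $(\bar w,\bar x_2)$ for $\bar x_1$. Its proto-derivative assigns to $(w',\xi_2)$ the vectors $\xi_1$ for which $\xi=(\xi_1,\xi_2)$ satisfies*
$$w'\in\nabla G(\bar x)\xi+\nabla_1W(\xi)^*y+A^*D_y(J\xi)\quad\text{for some }y\in\Lambda(\xi).$$

**Proof.** The graph of $\Gamma$ is the image of $\operatorname{gph}\partial_1f$ under the $\mathcal C^1$ diffeomorphism $(x_1,x_2,v_1)\mapsto(G(x)+v_1,x_2,x_1)$. The Jacobian of this diffeomorphism carries inner and outer derivative graphs onto the corresponding ones for $\Gamma$. Apply (4.4). □

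Theorem 5.3 applies in particular under the assumptions of Theorem 1.2, and to semidefinite constraints satisfying (1.1) in either case of Corollary 5.2. It requires uniqueness of neither solutions nor multipliers.
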